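# An Elementary Proof of the Risk Bound for Orthogonal Statistical Learning with Self-Concordant Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Cinelli, and Harchaoui (2022) bounded the excess risk of two-stage learning with a nuisance parameter when the loss is pseudo self-concordant. We give a short proof of their theorem from first principles. It uses no covering argument, no matrix Bernstein inequality, no trace inequality such as those of Golden–Thompson or Lieb, and no imported tail bound for quadratic forms. The statement also improves. The factor $e^{3Rr_1}$ becomes $e^{Rr_1}$, and the explicit $d^2$ in the sample size condition becomes $\log d$.

## 1 Introduction

Many learning problems contain a component that must be estimated although it is of no interest in itself. To estimate a treatment effect from observational data, for instance, one first learns how the outcome and the treatment depend on the confounders. Double machine learning (Chernozhukov et al., 2018) and orthogonal statistical learning (OSL; Foster and Syrgkanis, 2023) explain when the error of this first stage matters only at second order.

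Formally, let $Z_1,\dots,Z_{2n}$ be independent copies of $Z$. A loss $\ell(\theta,g;z)$ depends on a target $\theta\in\Theta\subset\mathbb R^d$ and a nuisance $g\in(\mathcal G,\|\cdot\|_{\mathcal G})$ with true value $g_0$. Put $L(\theta,g):=\mathbb E\,\ell(\theta,g;Z)$, let $\theta_\star$ minimize $L(\cdot,g_0)$, and define the excess risk
$$\mathcal E(\theta,g_0):=L(\theta,g_0)-L(\theta_\star,g_0).$$

> **OSL Meta-Algorithm**
> - *Nuisance parameter.* Compute $\hat g$ from $Z_{n+1},\dots,Z_{2n}$.
> - *Target parameter.* Return a minimizer $\hat\theta$ over $\Theta$ of $L_n(\theta,\hat g):=\frac1n\sum_{i=1}^n\ell(\theta,\hat g;Z_i)$.

Our contribution is an elementary proof of the bound on $\mathcal E(\hat\theta,g_0)$ due to Liu, Cinelli, and Harchaoui (2022), henceforth LCH. The hard step is to bound the empirical Hessian from below. We turn the sample Hessians into contractions and apply products of them to a fixed vector. A contraction shrinks the vector in mean square the first time it is applied, and it cannot lengthen the vector afterwards. This observation replaces the theory of matrix concentration.

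Section 2 states the assumptions and results. Section 3 compares the statement and its proof with earlier work, Section 4 gives two examples, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Main Results

### 2.1 Preliminaries

**Notation.** Write $S(\theta,g;z)$ and $H(\theta,g;z)$ for the gradient (the score) and the Hessian of $\ell$ in $\theta$. Their expectations are $S(\theta,g)$ and $H(\theta,g)$, and their averages over $Z_1,\dots,Z_n$ are $S_n(\theta,g)$ and $H_n(\theta,g)$. Let $G(\theta,g)$ be the covariance of the score, $H_\star:=H(\theta_\star,g_0)$, and $\|x\|_J^2:=x^\top Jx$. For $r_1,r_2>0$, set $\bar r_1:=r_1\sqrt{\lambda_{\min}(H_\star)}$ and
$$\Theta_{\bar r_1}:=\{\theta\in\Theta:\|\theta-\theta_\star\|_{H_\star}<\bar r_1\},\qquad \mathcal G_{r_2}:=\{g\in\mathcal G:\|g-g_0\|_{\mathcal G}<r_2\}.$$
For a random vector $Y$, the bound $\|Y\|_{\psi_2}\le K$ means that $\mathbb E\exp((v^\top Y)^2/K^2)\le2$ for every unit vector $v$.

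We keep the standing conventions of LCH. The loss is three times differentiable in $\theta$ and twice in $g$. We have $S=\nabla_\theta L$, $H=\nabla^2_\theta L$, $S(\theta_\star,g_0)=0$, and $H_\star\succ0$. As in their Taylor expansions, each of the two neighborhoods contains the segments joining its center to its points.

**Effective dimension.** The profile effective dimension is
$$\bar d_\star:=\sup_{g\in\mathcal G_{r_2}}\operatorname{Tr}\big(H_\star^{-1/2}G(\theta_\star,g)H_\star^{-1/2}\big).$$

**Self-concordance.** Let $\mathrm D$ denote the directional derivative. Following Bach (2010), a convex function $f$ is pseudo self-concordant with parameter $R>0$ if, for all $x$ in its domain and all $u$,
$$|\mathrm D^3f(x)[u,u,u]|\le R\|u\|_2\,\mathrm D^2f(x)[u,u].$$

**Neyman orthogonality.** The risk is Neyman orthogonal if $\mathrm D_g\mathrm D_\theta L(\theta_\star,g_0)[\theta-\theta_\star,g-g_0]=0$ for all $\theta\in\Theta_{\bar r_1}$ and $g\in\mathcal G_{r_2}$.

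### 2.2 Assumptions

The numbering is that of LCH. Each condition is required for all $\theta\in\Theta_{\bar r_1}$ and $g,\bar g\in\mathcal G_{r_2}$.

**Assumption 1 (Localization).** There is a function $N$ such that $\mathbb P(\hat\theta\in\Theta_{\bar r_1},\ \hat g\in\mathcal G_{r_2})\ge1-\delta$ whenever $\delta\in(0,1)$ and $n\ge N(\delta)$.

**Assumption 2 (Score sub-Gaussianity).** $\|G(\theta_\star,g)^{-1/2}[S(\theta_\star,g;Z)-S(\theta_\star,g)]\|_{\psi_2}\le K_1$.

The influence of the nuisance is limited by one of two conditions.

**Assumption 3a.** $|\mathrm D_g\mathrm D_\theta L(\theta_\star,\bar g)[\theta-\theta_\star,g-g_0]|\le\beta_1\|\theta-\theta_\star\|_{H_\star}\|g-g_0\|_{\mathcal G}$.

**Assumption 3b.** The risk is Neyman orthogonal, and
$$|\mathrm D_g^2\mathrm D_\theta L(\theta_\star,\bar g)[\theta-\theta_\star,g-g_0,g-g_0]|\le\beta_2\|\theta-\theta_\star\|_{H_\star}\|g-g_0\|_{\mathcal G}^2.$$

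The last two conditions concern curvature.

**Assumption 4 (Uniform pseudo self-concordance).** For every $z$, the function $\ell(\cdot,g;z)$ is pseudo self-concordant with parameter $R$ on $\Theta_{\bar r_1}$.

**Assumption 5.** There are constants $\kappa,K_2>0$ and $\sigma_H\ge0$ such that $H(\theta_\star,g)\succeq\kappa H_\star$ and the matrix $A:=H(\theta_\star,g)^{-1/2}H(\theta_\star,g;Z)H(\theta_\star,g)^{-1/2}$ satisfies
$$\mathbb E(A-I)^{2k}\preceq\tfrac12(2k)!\,K_2^{2k-2}\sigma_H^2\,I\qquad\text{for all }k\ge1.\tag{1}$$

This is weaker than Assumption 5 of LCH. The case $k=1$ is their variance bound, and the cases $k\ge2$ follow from it and their Bernstein condition. They impose both throughout $\Theta_{\bar r_1}$, whereas we need them only at $\theta_\star$.

### 2.3 Main Results

Both theorems hold for every $\delta\in(0,1)$ and every sample size
$$n\ge\max\big\{N(\delta/5),\ (4K_2+32\sigma_H^2)\log(3d/\delta)\big\}.\tag{2}$$

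**Theorem 1 (Fast rate).** *Suppose Assumptions 1, 2, 3b, 4, and 5 hold. Then, with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta,g_0)\le\frac{2^{15}e^{Rr_1}}{\kappa^2}\left[\frac{K_1^2\bar d_\star\log(5/\delta)}{n}+\beta_2^2\|\hat g-g_0\|_{\mathcal G}^4\right].$$

**Theorem 2 (Slow rate).** *If Assumption 3a replaces Assumption 3b, the same bound holds with $\beta_1^2\|\hat g-g_0\|_{\mathcal G}^2$ as the last term.*

The proofs, given in Appendix A, rest on four statements. In each of them $g\in\mathcal G_{r_2}$ is fixed. The first two control the fluctuation and the mean of the score.

**Proposition 3.** *Under Assumption 2, for $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\|S_n(\theta_\star,g)-S(\theta_\star,g)\|_{H_\star^{-1}}^2\le\frac{4K_1^2\bar d_\star\log(2/\eta)}{n}.$$

**Lemma 4.** *For all $\theta\in\Theta_{\bar r_1}$ we have $|S(\theta_\star,g)^\top(\theta-\theta_\star)|\le b(g)\|\theta-\theta_\star\|_{H_\star}$. Here $b(g):=\beta_1\|g-g_0\|_{\mathcal G}$ under Assumption 3a, and $b(g):=\frac12\beta_2\|g-g_0\|_{\mathcal G}^2$ under Assumption 3b.*

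The empirical Hessian needs to be controlled only from below, and only at $\theta_\star$.

**Proposition 5.** *Under Assumptions 4 and 5, with $\tau:=1/(4K_2+32\sigma_H^2)$,*
$$\mathbb P\Big(H_n(\theta_\star,g)\succeq\frac{\kappa}{64}H_\star\Big)\ge1-de^{-n\tau}.$$

A deterministic argument in one variable turns these estimates into a risk bound.

**Lemma 6.** *Under Assumption 4, let $\theta=\theta_\star+u\in\Theta_{\bar r_1}$ minimize $L_n(\cdot,g)$. Suppose that $H_n(\theta_\star,g)\succeq\mu H_\star$ and $|S_n(\theta_\star,g)^\top u|\le\varepsilon\|u\|_{H_\star}$, where $\mu>0$ and $\varepsilon\ge0$. Then $\mathcal E(\theta,g_0)\le e^{Rr_1}\varepsilon^2/\mu^2$.*

## 3 Discussion

**Recovering the original theorem.** LCH state Theorems 1 and 2 with an unspecified absolute constant, with $e^{3Rr_1}$ in place of $e^{Rr_1}$, and with $\log(1/\delta)$ in place of $\log(5/\delta)$. They require $n\ge N(\delta/5)$ and
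$$n\ge16(K_2^2+2\sigma_H^2)\big[\Lambda+d\log(3Rr_1/\log2)\big]^2,\qquad\Lambda:=\log(20d/\delta).\tag{3}$$

Two conventions are implicit in their statement. The second term in the bracket bounds the logarithm of a covering number, so it is understood to be nonnegative. Also, $\log(1/\delta)$ abbreviates the $\log(5e/\delta)$ that their proof produces. For $\delta\le1/2$ this affects only the absolute constant.

Since $\Lambda\ge2$ and $n\ge1$, condition (3) gives
$$(4K_2+32\sigma_H^2)\Lambda\le\tfrac12(1+16K_2^2\Lambda^2)+16\sigma_H^2\Lambda^2\le\tfrac12(1+n)\le n.$$
Their sample size condition therefore implies (2), and our theorems imply theirs, however small $K_2$ and $\sigma_H$ may be.

*Remark.* Neither convention can be dropped. Take $d=1$, no nuisance, and $\ell=a\theta^2/2-y\theta$. Here $a$ is uniform on $\{\epsilon,2-\epsilon\}$ with $0<\epsilon\le1$, and $y$ is an independent random sign. The assumptions hold with $K_1=2$, $K_2=\kappa=\bar d_\star=1$, $r_1=2/\epsilon$, $N\equiv1$, and any $R>0$.

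If $R$ is chosen so that the bracket in (3) vanishes, then $n=1$ is allowed. The excess risk is then $1/(2\epsilon^2)$ with probability $1/2$, while the claimed bound does not depend on $\epsilon$. If instead $\epsilon=1$, then $\sigma_H=0$ and $K_2$ may be arbitrarily small, so $n=1$ is again allowed. The excess risk is then $1/2$, while $\log(1/\delta)\to0$ as $\delta\to1$.

**Self-concordant analysis.** The simplest earlier route known to us is that of Liu and Harchaoui (2023, Theorem 1), who bound the parameter error in the problem without a nuisance. It already avoids a covering by using the Hessian only at $\theta_\star$. That idea also appears in Ostrovskii and Bach (2021), and the integration along a segment in Lemma 6 goes back to Bach (2010). We claim neither idea. Our further simplification is to remove the two concentration theorems on which that route depends.

| | LCH | Liu and Harchaoui (2023) | This paper |
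|---|---|---|---|
| Hessian concentration is applied | on a net | at $\theta_\star$ | at $\theta_\star$ |
| Tool for the Hessian | matrix Bernstein | matrix Bernstein | Lemma 7 |
| Tool for the score | quadratic form tail bound | quadratic form tail bound | Jensen's inequality |

*Table 1: The ingredients of the three arguments.*

**Concentration inequalities.** The usual proofs of the matrix Bernstein inequality go through the Golden–Thompson inequality (Ahlswede and Winter, 2002) or Lieb's concavity theorem (Tropp, 2012). Tropp (2016) gives an elementary treatment of the expected norm. We instead compare a sum of contractions with a binomial variable (Lemma 7).

Such a comparison is due to Boedihardjo (2015), who obtains the sharp success probability $\|\mathbb ET\|$ for positive semidefinite contractions $T$. Settling for the larger value $\|\mathbb ET^2\|^{1/2}$ permits a proof of a few lines, based on the mean-square contraction step familiar from the randomized Kaczmarz method (Strohmer and Vershynin, 2009). The truncation in Proposition 5 shows that this weaker comparison suffices for unbounded Hessians over the whole range (3).

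For the score, the theorem needs only the product $\bar d_\star\log(1/\delta)$. A standard convexity argument gives this, so the finer bounds for quadratic forms (Hsu et al., 2012) are unnecessary. The price of our approach is a large absolute constant. We also do not recover the uniform two-sided Hessian estimate that LCH use as an intermediate step.

## 4 Applications and Examples

Suppose that $A\preceq BI$ almost surely. Since $A\succeq0$ and $\mathbb EA=I$, we have $B\ge1$ and $\mathbb E(A-I)^2\preceq\mathbb EA^2\preceq BI$. Hence (1) holds with $K_2=\sigma_H^2=B$, and the second term in (2) is $36B\log(3d/\delta)$. We compute $B$ for the two examples of LCH, taking $\|\cdot\|_{\mathcal G}$ to be the supremum norm.

### 4.1 Treatment Effect Estimation

Let $g=(\zeta,\alpha)$ and $\ell=[Y-\zeta(X)-\theta^\top(D-\alpha(X))]^2$. Suppose that $U:=D-\alpha_0(X)$ satisfies $\mathbb E[U\mid X]=0$ and $\|U\|_2\le M$, and has covariance $\Sigma_u\succ0$. Then $H(\theta_\star,g)\succeq2\Sigma_u=H_\star$ and $H(\theta_\star,g;Z)\preceq2(M+r_2)^2I$. We may take $\kappa=1$ and $B=(M+r_2)^2/\lambda_{\min}(\Sigma_u)$.

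### 4.2 Semi-Parametric Logistic Regression

Let $\ell=\log(1+\exp(-Y(\theta^\top X+g(W))))$, with $Y=\pm1$ and $\|X\|_2\le M$. The sample Hessian is $w(\theta^\top X+g(W))XX^\top$, where $w(x)=e^x/(1+e^x)^2$. Since $w\le1/4$ and $|(\log w)'|\le1$, we may take $\kappa=e^{-r_2}$ and $B=e^{r_2}M^2/(4\lambda_{\min}(H_\star))$.

In both examples $A$ has rank at most one, so $B\ge d$. The dimension thus still enters (2) through $B$, as well as through $N$.

## 5 Conclusion

The fast and slow rates of LCH follow from one-variable calculus, the spectral theorem, and the inequalities of Cauchy–Schwarz, Jensen, and Markov. The same argument weakens the Hessian assumption, lowers the required sample size, and reduces the exponential factor.

## Appendix

Appendix A proves the results of Section 2. It uses inequality (5) and Lemma 7, both of which are proved in Appendix B.

## A Proof of Theorems 1 and 2

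### Control of the score

*Proof of Proposition 3.* Write $G=G(\theta_\star,g)$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\Omega:=H_\star^{-1/2}GH_\star^{-1/2}$, with eigenvalues $\omega_j>0$. Put
$$Y_j:=\omega_j^{-1/2}v_j^\top H_\star^{-1/2}[S(\theta_\star,g;Z)-S(\theta_\star,g)].$$
The vector $\omega_j^{-1/2}G^{1/2}H_\star^{-1/2}v_j$ has unit length, so Assumption 2 gives $\mathbb E\exp(Y_j^2/K_1^2)\le2$. In particular $\mathbb EY_j^{2k}\le k!\,K_1^{2k}$ for $k\ge1$. Using (5), $\mathbb EY_j=0$, and $\binom{2k}{k}\ge2$, we get for all real $s$
$$\mathbb Ee^{sY_j}\le1+\sum_{k\ge1}\frac{2\,k!}{(2k)!}(sK_1)^{2k}\le e^{s^2K_1^2}.$$
By independence, the average $\bar Y_j$ of $Y_j$ over $Z_1,\dots,Z_n$ satisfies $\mathbb E\cosh(s\bar Y_j)\le e^{s^2K_1^2/n}$.

The quantity to be bounded equals $\operatorname{Tr}(\Omega)V^2$, where $V:=(\sum_jp_j\bar Y_j^2)^{1/2}$ and $p_j:=\omega_j/\operatorname{Tr}\Omega$. The function $x\mapsto\cosh(s\sqrt x)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Hence
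$$\mathbb E\cosh(sV)\le\sum_jp_j\,\mathbb E\cosh(s\bar Y_j)\le e^{s^2K_1^2/n}.$$
Markov's inequality with $s=nx/(2K_1^2)$ gives $\mathbb P(V>x)\le2e^{-nx^2/(4K_1^2)}$ for $x>0$. The claim follows since $\operatorname{Tr}\Omega\le\bar d_\star$. ∎

*Proof of Lemma 4.* Let $h(s):=S(\theta_\star,g_0+s(g-g_0))^\top(\theta-\theta_\star)$ on $[0,1]$. Since $h(0)=0$, we have $|h(1)|\le\sup|h'|$, and Assumption 3a gives the claim. Under Assumption 3b we also have $h'(0)=0$. Then $|h(1)|\le\frac12\sup|h''|$, which gives the claim in that case. ∎

### Control of the Hessian

*Proof of Proposition 5.* Let $A_i$ be the matrix $A$ of Assumption 5 evaluated at $Z_i$. Then $\mathbb EA_i=I$, and $A_i\succeq0$ because the loss is convex. Put $\lambda:=\lambda_{\min}(\frac1n\sum_iA_i)$. Since $H(\theta_\star,g)\succeq\kappa H_\star$, it suffices to show that $\mathbb P(\lambda\le1/64)\le de^{-n\tau}$.

*Step 1: one summand.* Let $y:=4\tau K_2\in(0,1]$, so that $32\tau\sigma_H^2=1-y$. By (5) and (1),
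$$\mathbb Ee^{4\tau(I-A_i)}\preceq\Big(1+\sum_{k\ge1}16\tau^2\sigma_H^2\,y^{2k-2}\Big)I=\Big(1+\frac\tau2\sum_{k\ge1}(1-y)y^{2k-2}\Big)I\preceq e^{\tau/2}I.$$

*Step 2: truncation.* Let $t:=\min\{2\tau,8\}$, and let $T_i:=(I-tA_i)_+$ be the positive part. Then $0\preceq T_i\preceq I$ and $T_i\succeq I-tA_i$. For every $a\ge0$,
$$(1-ta)_+^2\le e^{4\tau(1/8-a)}=e^{-7\tau/2}e^{4\tau(1-a)}.$$
Indeed, if $t=2\tau$, the left side is at most $e^{-4\tau a}$. If $t=8$, it is at most $1$ for $a\le1/8$ and vanishes otherwise. Step 1 now gives $\mathbb ET_i^2\preceq q^2I$ with $q:=e^{-3\tau/2}$.

*Step 3: Markov's inequality.* Take $s:=2+3\tau/2$. Then $st\le4\tau+12\tau=16\tau$. Since $1-q\le3\tau/2$ and $e^{-2}\le1/6$,
$$q+(1-q)e^{-s}=q\big(1+(1-q)e^{-2}\big)\le q(1+\tau/4)\le e^{-5\tau/4}.$$
If $\lambda\le1/64$, then $\lambda_{\max}(\sum_iT_i)\ge n(1-t/64)$, and so $\operatorname{Tr}\exp(s\sum_iT_i)\ge e^{sn-n\tau/4}$. Markov's inequality and Lemma 7 yield
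$$\mathbb P(\lambda\le1/64)\le d\,e^{n\tau/4}\big(q+(1-q)e^{-s}\big)^n\le de^{-n\tau}.\qquad∎$$

### Control of the excess risk

*Proof of Lemma 6.* Put $\rho:=Rr_1$, and note that $\|u\|_2\le r_1$. For any $z$ and any $g'\in\mathcal G_{r_2}$, the function $f(s):=\ell(\theta_\star+su,g';z)$ satisfies $|f'''|\le\rho f''$ on $[0,1]$. Thus $e^{\rho s}f''(s)$ is nondecreasing and $e^{-\rho s}f''(s)$ is nonincreasing, so
$$e^{-\rho s}f''(0)\le f''(s)\le e^{\rho s}f''(0).\tag{4}$$

The function $\phi(s):=L_n(\theta_\star+su,g)$ attains its minimum over $[0,1]$ at $s=1$, so $\phi'(1)\le0$. Averaging the lower bound in (4) over the sample, with $g'=g$, gives
$$\varepsilon\|u\|_{H_\star}\ge-\phi'(0)\ge\int_0^1\phi''(s)\,ds\ge\frac{1-e^{-\rho}}{\rho}\,\mu\|u\|_{H_\star}^2.$$

Next take expectations in the upper bound in (4), with $g'=g_0$, and integrate twice. Since $S(\theta_\star,g_0)=0$,
$$\mathcal E(\theta,g_0)\le\frac{e^\rho-1-\rho}{\rho^2}\|u\|_{H_\star}^2\le e^\rho\Big(\frac{1-e^{-\rho}}{\rho}\|u\|_{H_\star}\Big)^2\le\frac{e^\rho\varepsilon^2}{\mu^2}.$$
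The middle inequality is (5), and the last follows from the preceding display. ∎

*Proof of Theorems 1 and 2.* Condition on $\hat g$, which is independent of $Z_1,\dots,Z_n$. When $\hat g\in\mathcal G_{r_2}$, apply Proposition 3 with $\eta=2\delta/5$ and Proposition 5, both at $g=\hat g$. By (2), their conditional failure probabilities are at most $2\delta/5$ and $\delta/3$. The event in Assumption 1 fails with probability at most $\delta/5$. All three events therefore hold together with probability at least $1-\delta$.

On their intersection, Lemma 4 and the Cauchy–Schwarz inequality show that Lemma 6 applies to $(\hat\theta,\hat g)$ with
$$\mu=\frac{\kappa}{64},\qquad\varepsilon=2K_1\sqrt{\frac{\bar d_\star\log(5/\delta)}{n}}+b(\hat g).$$
Both theorems follow from $(x+y)^2\le2x^2+2y^2$. ∎

## B Technical Tools

Since $e^{-x}\ge1-x$, every real $x$ satisfies
$$e^x-1-x\ \le\ e^x+e^{-x}-2\ =\ 2\sum_{k\ge1}\frac{x^{2k}}{(2k)!}\ =\ e^x(1-e^{-x})^2.\tag{5}$$

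If $f_1\le f_2$ on the spectrum of a symmetric matrix $A$, then $f_1(A)\preceq f_2(A)$, as one sees by diagonalizing $A$. This is how scalar inequalities are applied to matrices in the proof of Proposition 5.

**Lemma 7.** *Let $T_1,\dots,T_n$ be independent symmetric $d\times d$ random matrices of operator norm at most $1$. Suppose that $\mathbb ET_i^2\preceq q^2I$ for all $i$, where $q\in[0,1]$. Then, for all $s\ge0$,*
$$\mathbb E\operatorname{Tr}\exp\Big(s\sum_{i=1}^nT_i\Big)\le d\,(1-q+qe^s)^n.$$

*Proof.* Fix a unit vector $v_0$ and indices $i_1,\dots,i_p$ taking $k$ distinct values. Set $v_j:=T_{i_j}v_{j-1}$. If the index $i_j$ has not occurred before, then $T_{i_j}$ is independent of $v_{j-1}$, so $\mathbb E\|v_j\|_2^2\le q^2\,\mathbb E\|v_{j-1}\|_2^2$. If it has occurred before, we still have $\|v_j\|_2\le\|v_{j-1}\|_2$. Therefore
$$\mathbb E\big[v_0^\top T_{i_p}\cdots T_{i_1}v_0\big]\le\big(\mathbb E\|v_p\|_2^2\big)^{1/2}\le q^k=\mathbb E[\xi_{i_1}\cdots\xi_{i_p}],$$
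where $\xi_1,\dots,\xi_n$ are independent Bernoulli$(q)$ variables.

Summing over all index sequences, and over $v_0$ in an orthonormal basis, gives
$$\mathbb E\operatorname{Tr}\Big[\Big(\sum_iT_i\Big)^p\Big]\le d\,\mathbb E\Big[\Big(\sum_i\xi_i\Big)^p\Big].$$
Multiply by $s^p/p!$ and sum over $p\ge0$. The right side becomes $d\,\mathbb E\exp(s\sum_i\xi_i)=d(1-q+qe^s)^n$. ∎
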